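# The Price of Well-Formed Cost Functions in Single-Layer Equalization of Linear Channels

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Gradient descent on a well-formed cost function, such as the negative log partial likelihood (PL), finds an error-free single-layer equalizer whenever one exists. We determine what such costs achieve when none exists. Consider a linear channel with independent equiprobable binary symbols, $Q$ interfering symbols, and Gaussian or zero noise. Let $\varepsilon$ be the least bit error rate of a single-layer equalizer without bias, and let $\Lambda=\min\{Q,\log_2(1/\varepsilon)\}$. We show that every stationary point of the PL cost has error rate at most $(\Lambda+10)\varepsilon$. The same bound, with a cost-dependent constant in place of 10, holds for every well-formed cost of bounded slope, convex or not. Conversely, for every well-formed cost and every $Q\ge 9$, we construct a noiseless symbol-spaced channel, equalized with two taps, on which $\varepsilon=2^{-Q}$ and every global minimizer has error rate at least $(\Lambda-2)\varepsilon$. One channel serves for all convex well-formed costs. Thus, the worst-case loss factor of PL is determined up to an additive constant, and no well-formed cost improves its leading term.**

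## I. Introduction

ADAPTIVE equalizers are judged by their bit error rate (BER), but they are usually trained on a smooth substitute for it. The traditional substitute, the mean squared error (MSE) of a linear filter, can leave the BER far above its minimum. This has motivated algorithms that descend on the BER or on approximations to it [3], [14]. Adalı, Liu, and Sönmez [1] instead treat equalization as conditional distribution learning. They maximize the partial likelihood (PL) of a sigmoidal model and obtain the least relative entropy (LRE) algorithm.

The convergence guarantee in [1] rests on the fact that the PL cost is *well formed* in the sense of Wittner and Denker [13]. For a network without hidden units, gradient descent on such a cost reaches an error-free classifier if there is one. With noise, or with interference that no linear filter can overcome, there is none, and the guarantee is silent. It is then natural to ask how much BER is lost by using PL, and whether another well-formed cost would lose less.

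The closest results come from the agnostic learning of halfspaces, where the PL cost is called the logistic loss. Write $\varepsilon$ for the error rate of the best halfspace. For arbitrary distributions, minimizing a convex cost can fail completely even when $\varepsilon$ is small [2], [12]. Under concentration and anticoncentration conditions on the inputs, Frei, Cao, and Gu [6] obtain an error rate of $\tilde O(\sqrt\varepsilon)$ for the logistic loss. Ji *et al.* [10] show that the square root is unavoidable under these conditions, and they obtain $\tilde O(\varepsilon)$ for input densities that are also radially Lipschitz. These upper bounds do not apply uniformly to channel outputs, whose distribution becomes discrete as the noise vanishes. Diakonikolas *et al.* [4] prove a lower bound of order $\varepsilon\log(1/\varepsilon)$ for convex costs and log-concave inputs. Their construction chooses the labels adversarially, whereas in equalization the label is the transmitted symbol and only the channel can be chosen.

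In this paper, we answer both questions for single-layer equalizers on linear channels with binary inputs. We show that the stationary points of every well-formed cost of bounded slope are within a factor $\log_2(1/\varepsilon)+O(1)$ of the minimum BER. The bound needs neither convexity nor a density, and its constant does not depend on the channel, the equalizer length, or the noise level. It also holds for the long-run error frequency of the on-line LRE algorithm, with dependent observations and any constant step size. We then construct, for every well-formed cost, channels on which the factor is at least $\log_2(1/\varepsilon)-2$. Hence, all well-formed costs of bounded slope have the same worst-case factor, up to an additive constant.

The upper bound combines two known ideas. The first is to correlate the updates with a fixed comparison vector, as in perceptron mistake bounds for nonseparable data [7], [8]. The second is an exchange inequality of Keller and Klein [11] for sums of independent variables, together with their division of the coefficients into large and small ones. We use it to bound the probability of a narrowly correct decision, with the best possible leading constant.

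Section II formulates the problem and gives the upper bounds. Section III presents the lower bound. It also shows that no polynomial-time design rule attains a constant factor on general linear channels unless P = NP, and that the upper bound fails on nonlinear channels. Section IV concludes, and the longer proofs are collected in the appendices.

## II. Equalization with Well-Formed Cost Functions

### A. Problem Formulation

The equalizer must recover a symbol $x$ from the vector

$$\boldsymbol y=x\boldsymbol h_0+\sum_{k=1}^{Q}\xi_k\boldsymbol h_k+\boldsymbol\eta\in\mathbb R^N. \tag{1}$$

Here, $x,\xi_1,\dots,\xi_Q$ are independent and uniform on $\{-1,1\}$, and the vectors $\boldsymbol h_k$ are arbitrary. The noise $\boldsymbol\eta$ is zero-mean Gaussian and independent of the symbols. Its covariance is arbitrary and may be zero. The model covers finite impulse response (FIR) channels with any decision delay, fractionally spaced and multiuser receivers, and feedback of correct past symbols.

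A single-layer equalizer with weights $\boldsymbol\theta$ decides by the sign of $\boldsymbol\theta^T\boldsymbol y$. As in [1, (23)], there is no bias term. We define the margin, the BER, and the minimum BER by

$$M_{\boldsymbol\theta}=x\,\boldsymbol\theta^T\boldsymbol y,\qquad P_e(\boldsymbol\theta)=P(M_{\boldsymbol\theta}\le0),\qquad \varepsilon=\inf_{\boldsymbol\theta}P_e(\boldsymbol\theta). \tag{2}$$

Training minimizes a cost $J(\boldsymbol\theta)=E\{\nu(M_{\boldsymbol\theta})\}$.

*Definition 1 ([13]):* The cost is *well formed* if $\nu$ is differentiable and, with $\psi=-\nu'$,

1) $\psi(s)\ge0$ for all $s$;
2) $\inf_{s\le0}\psi(s)>0$;
3) $\nu$ is bounded below.

We scale and shift $\nu$ so that $\inf_{s\le 0}\psi(s)=1$ and $\inf_s\nu(s)=0$, and we set

$$K=\sup_s\psi(s)\in[1,\infty].$$

If $K<\infty$, dominated convergence shows that $J$ is differentiable, with

$$\nabla J(\boldsymbol\theta)=-E\{\psi(M_{\boldsymbol\theta})\,x\boldsymbol y\}. \tag{3}$$

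The PL cost [1, (51)] has $\nu(s)=\ln(1+e^{-2s})$, $\psi(s)=1-\tanh s$, and $K=2$.

For $0\le p\le1$, define

$$\Lambda(p)=\min\{Q,\log_2(1/p)\},\qquad B_K(p)=\big(\Lambda(p)+4K+2\big)\,p, \tag{4}$$

with $\Lambda(0)=Q$. For finite $K$, the function $B_K$ is continuous. We write $M^{+}=\max(M,0)$ and $M^{-}=\max(-M,0)$, and $I(\cdot)$ denotes an indicator.

### B. Error Rate at a Stationary Point

The structure of the channel enters only through the following lemma.

*Lemma 1:* Let $\boldsymbol u\in\mathbb R^N$, $M=M_{\boldsymbol u}$, and $p=P_e(\boldsymbol u)$ in the model (1). There exists $t>0$ such that

$$P(M<t)\le(\Lambda(p)+2)\,p\qquad\text{and}\qquad E\{M^-\}\le4pt. \tag{5}$$

The proof is in Appendix A. The lemma provides a single scale $t$ at which narrowly correct decisions are rare and errors are, on average, shallow. It yields a bound for any decision rule whose training signal is uncorrelated with the input.

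*Theorem 1:* Assume (1), and let $1\le K<\infty$. Let $\mathcal E$ be an event and $\omega$ a random variable such that

$$I(\mathcal E)\le\omega\le K\qquad\text{and}\qquad E\{\omega\,x\boldsymbol y\}=\boldsymbol 0. \tag{6}$$

Then $P(\mathcal E)\le B_K(\varepsilon)$.

*Proof:* Fix $\boldsymbol u$, and take $M$, $p$, and $t$ from Lemma 1. The first condition in (6) gives $KM^-+\omega M\ge\omega M^+\ge I(\mathcal E)M^+$. Therefore, pointwise,

$$I(\mathcal E)\le\left[I(M<t)+\frac{KM^-}{t}\right]+\frac{\boldsymbol u^T(\omega\,x\boldsymbol y)}{t}. \tag{7}$$

By (5), the bracket has mean at most $B_K(p)$. By (6), the last term has mean zero. Now let $P_e(\boldsymbol u)\to\varepsilon$. ∎

*Corollary 1:* For the model (1) and a well-formed cost with $K<\infty$, every stationary point $\boldsymbol\theta$ of $J$ satisfies $P_e(\boldsymbol\theta)\le B_K(\varepsilon)$. For the PL cost,

$$P_e(\boldsymbol\theta)\le\big(\min\{Q,\log_2(1/\varepsilon)\}+10\big)\,\varepsilon. \tag{8}$$

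*Proof:* Take $\mathcal E=\{M_{\boldsymbol\theta}\le0\}$ and $\omega=\psi(M_{\boldsymbol\theta})$, and use (3). ∎

Thus, (8) limits what any other choice of single-layer weights can gain over PL. If the best equalizer has BER $10^{-6}$, then the PL equalizer has BER below $3\times10^{-5}$. On a fixed channel, the ratio is at most $Q+10$ at every noise level. We do not assume that the sigmoidal model contains the true conditional distribution.

Theorem 1 also applies to some networks with hidden units. The benchmark $\varepsilon$ remains the best single-layer BER.

*Corollary 2:* Assume (1) and a well-formed cost with $K<\infty$. Let $f(\boldsymbol y)$ be the input to the output unit of a network. Suppose that

$$E\{\psi(xf(\boldsymbol y))\,\phi(\boldsymbol y)\,x\boldsymbol y\}=\boldsymbol 0 \tag{9}$$

for a function $\phi$ with values in $[c,1]$, where $c>0$. Then $P(xf(\boldsymbol y)\le0)\le B_{K/c}(\varepsilon)$.

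*Proof:* Take $\omega=\psi(xf(\boldsymbol y))\phi(\boldsymbol y)/c$ in Theorem 1. ∎

With $\phi=1$, condition (9) is stationarity with respect to direct input-to-output connections. In a network with one hidden layer, it is also stationarity with respect to the input weights of a hidden unit, provided that the unit has a nonzero output weight and its activation has slope in $[c,1]$. The corollary does not cover exact gradients through saturating hidden units, whose slopes have no positive lower bound.

### C. Dynamics of Learning

The same bound holds along the learning trajectory, whether or not the weights converge.

*Theorem 2:* Assume (1) and a well-formed cost with $K<\infty$.

1) Every continuously differentiable solution of $\dot{\boldsymbol\theta}=-\nabla J(\boldsymbol\theta)$ on $[0,\infty)$ satisfies

$$\limsup_{T\to\infty}\frac1T\int_0^TP_e(\boldsymbol\theta(\tau))\,d\tau\le B_K(\varepsilon).$$

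2) Suppose also that $\sup_s s\psi(s)<\infty$. Let $(x_n,\boldsymbol y_n)$ be a stationary ergodic sequence whose terms have the distribution (1). For any $\boldsymbol\theta_1$ and any step size $\mu>0$, the iteration

$$\boldsymbol\theta_{n+1}=\boldsymbol\theta_n+\mu\,\psi(x_n\boldsymbol\theta_n^T\boldsymbol y_n)\,x_n\boldsymbol y_n \tag{10}$$

satisfies, almost surely,

$$\limsup_{n\to\infty}\frac1n\sum_{i=1}^nI(x_i\boldsymbol\theta_i^T\boldsymbol y_i\le0)\le B_K(\varepsilon).$$

The proof is in Appendix B. The additional condition in part 2) holds for every convex well-formed cost, since then $s\psi(s)\le\nu(0)-\nu(s)\le\nu(0)$. For the PL cost, (10) is the single-layer LRE algorithm [1, (41)], written for the alphabet $\{-1,1\}$.

Without noise, $P_e$ is a multiple of $2^{-Q}$. If $\varepsilon=0$, part 1) therefore forces the trajectory to reach an error-free equalizer. This is the Wittner–Denker guarantee [1, Proposition 1] for the model (1), and Theorem 2 extends it to $\varepsilon>0$.

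## III. Limits on Improving the Guarantee

### A. A Lower Bound for Every Well-Formed Cost

For $L\ge8$ and $0<\delta\le1/2$, consider the FIR channel

$$H(z)=(L-4+3\delta+2\delta^2)+(1-\delta)z^{-1}+z^{-2}+\cdots+z^{-L}. \tag{11}$$

Its input symbols $x_n$ are independent and uniform on $\{-1,1\}$. The equalizer estimates $x_n$ from the two outputs $\boldsymbol y_n=[y_n,y_{n-1}]^T$. This is an instance of (1) with $N=2$ and $Q=L+1$.

*Theorem 3:* Let $L\ge8$, and take any well-formed cost, with $K=\infty$ allowed. There exists $\delta_0>0$ such that the following statements hold for $0<\delta\le\delta_0$.

1) On the noiseless channel (11), $\varepsilon=2^{-Q}$, the cost $J$ attains its minimum, and every global minimizer $\boldsymbol\theta$ satisfies

$$P_e(\boldsymbol\theta)\ge(Q-2)\,\varepsilon=\big(\log_2(1/\varepsilon)-2\big)\,\varepsilon. \tag{12}$$

2) If $\nu$ is convex, one may take $\delta_0=8^{-(L-1)}$, independently of $\nu$.

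3) Suppose that $K<\infty$, and add white Gaussian noise of variance $\sigma^2$ to the output. Let $\varepsilon_\sigma$ be the minimum BER, and let $P_\sigma$ be the BER of any global minimizer of the cost. Then

$$\limsup_{\sigma\to0}\varepsilon_\sigma\le2^{-Q},\qquad\liminf_{\sigma\to0}P_\sigma\ge(Q-2)2^{-Q}.$$

The proof is in Appendix C. The filter $y_n-y_{n-1}/2$ errs on only one interference pattern, but it is barely correct on about $Q$ others. Adding a positive multiple of $y_n-y_{n-1}$ greatly raises the margin on one of these patterns and lowers no margin by more than a small amount. Every well-formed cost accepts this trade. However, the small decrease is enough to turn almost all of the barely correct patterns into errors.

By (8) and (12), the largest ratio $P_e/\varepsilon$ for PL, over channels with $Q\ge9$ interferers and $\varepsilon>0$, lies between $Q-2$ and $Q+10$. The same interval applies to channels with minimum BER $2^{-Q}$ and any number of interferers. No well-formed cost has a worst-case ratio below $Q-2$ on either class. By part 2), it does not help to choose a convex well-formed cost after seeing the channel.

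### B. Design Rules That Are Not Well Formed

The factor in (12) can be avoided by giving up condition 2) of Definition 1. Consider the MSE at the output of the sigmoid,

$$J_{\rm MSE}(\boldsymbol\theta)=E\{(1-\tanh M_{\boldsymbol\theta})^2\}.$$

We have $P_e\le J_{\rm MSE}$ and $\lim_{\lambda\to\infty}J_{\rm MSE}(\lambda\boldsymbol u)\le4P_e(\boldsymbol u)$. Hence, if $\varepsilon>0$, any weights that bring $J_{\rm MSE}$ within $\varepsilon$ of its infimum have BER at most $5\varepsilon$. On the channel of Theorem 3, the PL equalizer makes at least $(Q-2)/5$ times as many errors as such weights do.

This advantage requires global minimization, and no efficient rule obtains it on all channels of the form (1) unless P = NP. The proof embeds in a channel a hitting set reduction of the kind used for single neurons in [9].

*Proposition 1:* Let $C\ge1$ be a constant. Unless P = NP, no polynomial-time algorithm, given a noiseless model (1) with rational $\boldsymbol h_k$ and arbitrary $N$ and $Q$, always returns weights with $P_e(\boldsymbol\theta)\le C\varepsilon$.

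*Proof:* Take a nonempty family of nonempty subsets of $\{1,\dots,d\}$, and let $\tau\ge1$ be the size of its smallest hitting set. Approximating $\tau$ within any constant factor is NP-hard [5].

Let $\boldsymbol v_1,\dots,\boldsymbol v_Q\in\mathbb R^d$ consist of the negatives of the $d$ coordinate vectors and $d+1$ copies of the indicator vector of each subset. Write $n(\boldsymbol w)=\#\{k:\boldsymbol w^T\boldsymbol v_k\le0\}$. Setting $w_j=d$ on a smallest hitting set and $w_j=-1$ elsewhere gives $n(\boldsymbol w)=\tau$. Conversely, every $\boldsymbol w$ yields a hitting set of size at most $n(\boldsymbol w)$. We take $\{j:w_j\ge0\}$ if $n(\boldsymbol w)\le d$, and the whole ground set otherwise.

Put $z_k=(1+x\xi_k)/2$, and define

$$\boldsymbol y=x\Big(\sum_kz_k-1,\ \sum_kz_k\boldsymbol v_k\Big)\in\mathbb R^{d+1}.$$

This has the form (1), and the $z_k$ are independent fair bits. For $\boldsymbol\theta=(\lambda,\boldsymbol w)$, the patterns with exactly one nonzero $z_k$ show that $P_e\ge2^{-Q}n(\boldsymbol w)$. For large $\lambda$, we have $P_e=2^{-Q}(1+n(\boldsymbol w))$. Thus, $\varepsilon\le2\tau\,2^{-Q}$, and weights with $P_e\le C\varepsilon$ yield a hitting set of size at most $2C\tau$. ∎

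### C. Nonlinear Channels

Linearity cannot be dropped from Corollary 1, because a nonlinearity can produce outliers like those in [2]. Fix a well-formed cost with $K<\infty$, and let $r_n=(L-\tfrac12)x_n+\sum_{k=1}^Lx_{n-k}$. Let the scalar observation be $y_n=K2^L\operatorname{sgn}r_n$ when $|r_n|<1$, and $y_n=\operatorname{sgn}r_n$ otherwise.

Then $x_ny_n=-K2^L$ with probability $2^{-L}$, and $x_ny_n=1$ otherwise. Every $\theta>0$ has BER $2^{-L}$. However, for $\theta\ge0$,

$$-J'(\theta)\le K(1-2^{-L})-K<0.$$

All stationary points are therefore negative and have BER $1-2^{-L}$.

## IV. Conclusions

For single-layer equalization of linear binary channels, a well-formed cost of bounded slope gives a guarantee even when errors are unavoidable. Its stationary points are within a factor $\min\{Q,\log_2(1/\varepsilon)\}+4K+2$ of the minimum BER. A family of channels with two-tap equalizers and $\varepsilon=2^{-Q}$ shows that no well-formed cost can improve the leading term. The PL cost of [1] is therefore optimal among well-formed costs in the worst case, up to an additive 12 in this factor.

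We have not determined the best additive constant, and we give no upper bound for costs of unbounded slope. We also leave open how the PL solution for a network with saturating hidden units compares with the best network of the same size.

## Appendix A
## Proof of Lemma 1

By symmetry of the interferers and the noise, $M$ has the distribution of

$$c+\sum_{k=1}^Qg_kz_k+Z. \tag{13}$$

Here, $c$ is a constant, $g_k=2|\boldsymbol u^T\boldsymbol h_k|$, the $z_k$ are independent and uniform on $\{0,1\}$, and $Z$ is an independent zero-mean Gaussian, possibly zero. We identify $M$ with (13) and order the terms so that $g_1\ge\cdots\ge g_Q$. Let

$$F(s)=P(M\le s),\qquad D=E\{M^-\}=\int_{-\infty}^0F(s)\,ds<\infty.$$

If $D=0$, then $Z=0$ and $M$ takes finitely many values. Any sufficiently small $t>0$ then gives $P(M<t)=p$, which proves (5).

Assume now that $D>0$, so that $p>0$. It suffices to prove

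$$F(t)\le(\Lambda(p)+2)\,p\qquad\text{for all }0<t<D/(4p), \tag{14}$$

because taking the left limit gives (5) at $t=D/(4p)$.

Fix $t$ as in (14), and let $R$ be the number of coefficients with $g_k\ge t$. Write $M=A+S$, where $A=\sum_{k\le R}g_kz_k\ge0$ is independent of $S$. Let $G(s)=P(S\le s)$, and note that $G(0)\ge p>0$.

*Step 1: An exchange inequality.* We claim that

$$G(s)\,G(t)\le G(s+2t)\,G(0)\qquad\text{for all }s\le0. \tag{15}$$

This is a form of [11, Lemma 1.13], and we include the argument for completeness.

First let $Z=0$. Then $S=S(\boldsymbol z)$ is an affine function of fair bits, with coefficients in $[0,t)$. Renumber these bits starting from 1. Take a pair $(\boldsymbol z,\boldsymbol z')$ with $S(\boldsymbol z)\le s$ and $S(\boldsymbol z')\le t$, and put

$$d_i=\sum_{k\le i}g_k(z'_k-z_k).$$

Let $\ell$ be the first index with $d_\ell\ge t$, or the last index if there is none. In both cases, $d_\ell<2t$. Exchange the first $\ell$ coordinates of $\boldsymbol z$ and $\boldsymbol z'$, and call the result $(\boldsymbol\zeta,\boldsymbol\zeta')$.

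We have $S(\boldsymbol\zeta)=S(\boldsymbol z)+d_\ell\le s+2t$. If $d_\ell\ge t$, then $S(\boldsymbol\zeta')=S(\boldsymbol z')-d_\ell\le0$. Otherwise, $\boldsymbol\zeta'=\boldsymbol z$, and again $S(\boldsymbol\zeta')\le0$. The exchange negates $d_1,\dots,d_\ell$, so $\ell$ can be recovered from $(\boldsymbol\zeta,\boldsymbol\zeta')$. The map is therefore injective, and counting pairs gives (15).

If $Z$ has variance $\sigma^2>0$, replace it with $\sigma n^{-1/2}\sum_{i=1}^n(2z''_i-1)$, where the $z''_i$ are new fair bits. For large $n$, the new coefficients are smaller than $t$, so the preceding argument applies. Since $G$ is continuous in this case, the central limit theorem gives (15) in the limit.

*Step 2: The small coefficients.* We claim that

$$G(t)\le2G(0). \tag{16}$$

If not, (15) gives $G(s)\le G(s+2t)/2$ for all $s\le0$. Since $F(s)=E\{G(s-A)\}$ and $A\ge0$, it follows that $F(s)\le F(s+2t)/2$ for all $s\le0$. Hence,

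$$D=\int_{-2t}^0F(s)\,ds+\int_{-\infty}^{-2t}F(s)\,ds\le2tp+\frac D2.$$

This contradicts $t<D/(4p)$.

*Step 3: The large coefficients.* For $k\le R$, changing $z_k$ from 1 to 0 lowers $M$ by at least $t$. Thus,

$$P(M\le t,\ z_k=1)\le p.$$

With $r=\min\{R,\lfloor\log_2(1/p)\rfloor\}\le\Lambda(p)$, we obtain

$$F(t)\le rp+P(M\le t,\ z_1=\cdots=z_r=0). \tag{17}$$

If $r<R$, the last probability is at most $2^{-r}\le2p$. If $r=R$, it equals $2^{-R}G(t)$, and (16) gives

$$2^{-R}G(t)\le2\cdot2^{-R}G(0)=2P(M\le0,\ z_1=\cdots=z_R=0)\le2p.$$

In both cases, (17) implies (14). ∎

## Appendix B
## Proof of Theorem 2

Fix $\boldsymbol u$, and take $p$ and $t$ from Lemma 1. Recall that (7) uses only the condition $I(\mathcal E)\le\omega\le K$.

For part 1), apply (7) with $\mathcal E=\{M_{\boldsymbol\theta(\tau)}\le0\}$ and $\omega=\psi(M_{\boldsymbol\theta(\tau)})$. Taking expectations and using (3) gives

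$$P_e(\boldsymbol\theta(\tau))\le B_K(p)+\boldsymbol u^T\dot{\boldsymbol\theta}(\tau)/t.$$

Since $\nu\ge0$, we have $\int_0^T\|\dot{\boldsymbol\theta}\|^2d\tau=J(\boldsymbol\theta(0))-J(\boldsymbol\theta(T))\le J(\boldsymbol\theta(0))$. By the Cauchy–Schwarz inequality,

$$\frac1T\int_0^TP_e(\boldsymbol\theta(\tau))\,d\tau\le B_K(p)+\frac{\|\boldsymbol u\|}{t}\sqrt{\frac{J(\boldsymbol\theta(0))}{T}}.$$

Let $T\to\infty$, and then let $p\to\varepsilon$.

For part 2), put $M_i=x_i\boldsymbol u^T\boldsymbol y_i$. Applying (7) at each time, summing, and using (10) gives

$$\sum_{i=1}^nI(x_i\boldsymbol\theta_i^T\boldsymbol y_i\le0)\le\sum_{i=1}^n\left[I(M_i<t)+\frac{KM_i^-}{t}\right]+\frac{\boldsymbol u^T(\boldsymbol\theta_{n+1}-\boldsymbol\theta_1)}{\mu t}. \tag{18}$$

With $C=\sup_ss\psi(s)$, the update also gives

$$\|\boldsymbol\theta_{n+1}\|^2\le\|\boldsymbol\theta_1\|^2+2\mu Cn+\mu^2K^2\sum_{i=1}^n\|\boldsymbol y_i\|^2.$$

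By the ergodic theorem, the right side is almost surely $O(n)$, so the last term of (18) is $O(\sqrt n)$. The same theorem shows that the average of the brackets in (18) converges almost surely to their mean, which is at most $B_K(p)$. Applying this to a countable sequence of vectors $\boldsymbol u$ with $P_e(\boldsymbol u)\to\varepsilon$ completes the proof. ∎

## Appendix C
## Proof of Theorem 3

*The channel states.* Put $m=L-1=Q-2\ge7$, and let $h_0$ and $h_1$ be the first two taps of (11). By symmetry, we may condition on $x_n=1$. There are then $2^{m+2}$ equally likely states $(x_{n-1},\dots,x_{n-L-1})$. Define

$$\alpha=I(x_{n-1}=-1),\qquad\beta=I(x_{n-L-1}=-1),\qquad\gamma=I(x_{n-2}=-1).$$

Let $j$ be the number of $+1$ symbols among $x_{n-2},\dots,x_{n-L}$. Direct substitution in (11) gives

$$V\equiv y_n-\tfrac12y_{n-1}=j-1+(h_0-2h_1)\alpha+\beta+\delta(1-\gamma)+\delta^2, \tag{19}$$

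$$W\equiv\tfrac12(y_n-y_{n-1})=(h_0-h_1)\alpha+\beta-\delta\gamma, \tag{20}$$

where $h_0-2h_1=m-5+5\delta+2\delta^2\ge2$. We parameterize the equalizer by $(a,b)$, with margin $M=aV+bW$. This is an invertible linear change of the weights. The states fall into the following classes.

| Class | Condition | Number | $V$ | $W$ |
|---|---|---|---|---|
| bottom | $\alpha=\beta=0,\ j=0$ | $1$ | $-1+\delta^2$ | $-\delta$ |
| critical | $\alpha=\beta=0,\ j=1,\ \gamma=1$ | $m-1$ | $\delta^2$ | $-\delta$ |
| spare | $\alpha=\beta=0,\ j=1,\ \gamma=0$ | $1$ | $\delta+\delta^2$ | $0$ |
| inner | $\alpha=\beta=0,\ j\ge2$ | $2^m-m-1$ | $\ge1$ | $0$ or $-\delta$ |
| pivot | $\alpha=0,\ \beta=1,\ j=0$ | $1$ | $\delta^2$ | $1-\delta$ |
| outer | all others | $3\cdot2^m-1$ | $\ge1$ | $\ge1-\delta$ |

*The minimum BER.* The equalizer $(a,b)=(1,0)$ has a negative margin on the bottom state and positive margins elsewhere. On the other hand, for every $(a,b)$,

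$$M_{\rm bottom}+\frac{\delta}{1-\delta}M_{\rm pivot}=-a\Big(1-\frac{\delta^2}{1-\delta}\Big),\qquad M_{\rm spare}=a(\delta+\delta^2). \tag{21}$$

Since $\delta\le1/2$, a combination of these three margins with positive coefficients vanishes identically. They cannot all be positive, and so $\varepsilon=2^{-(m+2)}$.

If all three margins are nonnegative, they all vanish, and then $a=b=0$. Every nonzero equalizer thus has a negative margin on one of these states. Since $\nu\ge0$ and $\nu(s)\ge|s|$ for $s\le0$, compactness of the unit circle gives

$$J(\boldsymbol\theta)\ge c_1\|\boldsymbol\theta\| \tag{22}$$

for some $c_1>0$ depending on $L$ and $\delta$. In particular, $J$ attains its minimum.

*Reduction to one inequality.* Suppose that

$$b>a\delta. \tag{23}$$

Then the $m-1$ critical states have margin $\delta(a\delta-b)<0$. If $a<0$, the spare state also has a negative margin. If $a\ge0$, then $b>0$, and the bottom state does. In either case, at least $m=Q-2$ states have strictly negative margins. To prove parts 1) and 2), it therefore suffices to show that every global minimizer satisfies (23).

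*Proof of part 1).* Suppose instead that there are $\delta_i\to0$ and corresponding minimizers $(a_i,b_i)$ with $b_i\le a_i\delta_i$. At $\delta=0$, all states have $W\ge0$, and the values of $(V,W)$ include $(-1,0)$, $(1,0)$, and $(0,1)$.

The cost of a minimizer is at most $J(\boldsymbol 0)=\nu(0)$. Hence, all of its margins are at least $-2^{m+2}\nu(0)$. If the sequence $(a_i,b_i)$ were unbounded, normalization along a subsequence would give a unit vector $(a,b)$ with $b\le0$ and with nonnegative margins on all states at $\delta=0$. The three values listed above force $a=b=0$, which is impossible.

A subsequence therefore converges to a point $(a,b)$ with $b\le0$. The cost is jointly continuous in $(a,b,\delta)$, so this point minimizes the cost at $\delta=0$. Now replace $b$ with 1. No margin decreases, because $W\ge0$, and the margin of the pivot rises from $b$ to 1. Since $\nu$ is nonincreasing and $\nu'(0)<0$, we have $\nu(1)<\nu(0)\le\nu(b)$. The cost strictly decreases, which is a contradiction.

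*Proof of part 2).* Let $\nu$ be convex, so that $\psi$ is nonincreasing, and let $\delta\le8^{-m}$. Suppose that a minimizer has $b\le a\delta$.

If $a<0$, then $b<0$ and $E\{M\}=h_0(a+b/2)<0$. Jensen's inequality gives $J\ge\nu(E\{M\})>\nu(0)$, which is impossible. Thus, $a\ge0$.

Put $U=W-2m\delta V$. Stationarity requires

$$\sum_{\rm states}\psi(M)\,U=0. \tag{24}$$

Let $\psi_b$ and $\psi_p$ be the values of $\psi(M)$ at the bottom and pivot states. By (19), $V\le2m$ on all states. We divide the sum in (24) into three groups.

- *Bottom and critical states.* Each critical state has $U=-\delta-2m\delta^3$, and at the bottom state $U$ is larger by $2m\delta$. The critical margins exceed the bottom margin by $a\ge0$, so $\psi(M)\le\psi_b$ on them. The group contributes at least $\psi_b(m\delta-2m^2\delta^3)\ge\delta\psi_b$.

- *Pivot and outer states.* Here, $U\ge1-\delta-4m^2\delta\ge3/4$. The group contributes at least $3\psi_p/4$.

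- *Spare and inner states.* There are fewer than $2^m$ of these, and each has $U\ge-5m^2\delta$. The spare margin is $a(\delta+\delta^2)\ge a\delta$, and each inner margin is at least $a-a\delta^2\ge a\delta$. The pivot margin is $a\delta^2+b(1-\delta)\le a\delta$. Hence, $\psi(M)\le\psi_p$ on this group, which contributes at least $-5m^22^m\delta\,\psi_p\ge-\psi_p/4$.

The sum in (24) is thus at least $\delta\psi_b+\psi_p/2$. By (21) and $a\ge0$, the bottom state or the pivot has a nonpositive margin, so $\max(\psi_b,\psi_p)\ge1$. The sum is positive, contradicting (24).

*Proof of part 3).* Let $J_\sigma$ denote the cost with noise. Since $\nu$ is $K$-Lipschitz,

$$|J_\sigma(\boldsymbol\theta)-J(\boldsymbol\theta)|\le K\sigma\|\boldsymbol\theta\|.$$

By (22), for small $\sigma$, minimizers of $J_\sigma$ exist and lie in a fixed bounded set. Each of their limit points as $\sigma\to0$ minimizes $J$. It therefore satisfies (23) and has strictly negative margins on at least $m$ states. Along the corresponding subsequence, the conditional error probability on each of these states tends to one. This gives $\liminf P_\sigma\ge m2^{-Q}$.

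Finally, the equalizer $(a,b)=(1,0)$ has one negative margin and no zero margin. Its BER tends to $2^{-Q}$, which gives the bound on $\varepsilon_\sigma$. ∎
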